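\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand\R{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\newcommand\cA{{\mathcal A}}
\newcommand\cE{{\mathcal E}}
\newcommand\cR{{\mathcal R}}
\newcommand\bA{{\mathbf A}}
\newcommand\bB{{\mathbf B}}
\newcommand\bM{{\mathbf M}}
\newcommand\ba{{\mathbf a}}
\newcommand\bn{{\mathbf n}}
\newcommand\Id{{\mathbf I}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\title{Optimal design with rough random loads: classical solutions and the emergence of the perimeter}
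\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the risk-averse maximization of the energy of a body made of two conducting materials. Such problems usually have no solution unless they are relaxed by homogenization or penalized by a perimeter term. We prove that uncertainty in the load can itself restore existence. If an arbitrarily small multiple of an explicit Gaussian field with values in $H^{-1}$ is added to the load, then every relaxed optimal design is classical, on every Lipschitz domain and for every contrast. We then let the correlation length of the load tend to zero. In the plane, white noise of any intensity gives every composite an infinite renormalized cost. In three dimensions, at a critical intensity, the problem $\Gamma$-converges to the perimeter-penalized design problem, with an explicit surface tension.
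\end{abstract}

\section{Introduction}

Arranging two conducting materials so as to maximize the energy of a body is a model example of an optimization problem without a solution. Optimizing sequences form finer and finer mixtures, and the optimum is attained only among composites \cite{MT,GKR,A}. Classical solutions, which consist of the pure phases alone, are known mainly under spherical symmetry \cite{MT,V,GIV}. For a constant load, the ball is the only smooth simply connected domain with connected boundary on which one exists, by results of Murat and Tartar \cite{MT} and Casado-D\'iaz \cite{CD}. The established alternative to relaxation is to add a multiple of the area of the interface to the objective \cite{AB,Lin}. This produces classical solutions, but the added term is a modeling decision.

Random loads were brought into this problem by Buttazzo and Maestre \cite{BM} for the expected cost, and by Alphonse, Kun\v{s}tek and Vrdoljak \cite{AKV} for convex risk measures; see also \cite{DDH} for shape derivatives. The existence theorems in \cite{BM,AKV} concern relaxed designs. The computations in \cite{AKV}, made for several correlation lengths, indicate that uncertainty changes the optimal layout.

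The present work asks what uncertainty does to the microstructure, and whether relaxation is still needed. We find that small-scale fluctuations of the load penalize mixing, and that they can exclude it altogether.

Let us describe the problem. Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected open set with Lipschitz boundary, and fix $0<\alpha<\beta$ and $0<m<|\Omega|$. A \emph{classical design} is a measurable set $E\subset\Omega$ with $|E|=m$, and its conductivity is
\[
\bA_E=\chi_E\,\alpha\Id+(1-\chi_E)\beta\Id .
\]
We identify it with the pair $(\chi_E,\bA_E)$ in the set of \emph{relaxed designs}
\[
\cA=\Big\{(\theta,\bA)\in L^\infty(\Omega;[0,1]\times{\rm Sym}_d):\ \bA\in K(\theta)\text{ a.e.},\ \int_\Omega\theta=m\Big\},
\]
where $K(\theta)$ is the set of composites with proportion $\theta$, see \eqref{eq:K}. For $f\in H^{-1}(\Omega)$, let $u=G_\bA f\in H^1_0(\Omega)$ solve $-\dv(\bA\nabla u)=f$, and let $\cE_\bA(f)=\langle f,u\rangle$ be the energy. Given a probability space $(S,\mathcal F,\mathbb P)$, a load $f\in L^2(S;H^{-1}(\Omega))$ and a risk measure $\cR$, we study
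\begin{equation}\label{P}
\min_{(\theta,\bA)\in\cA}\ \cR[-\cE_\bA(f)].\tag{P}
\end{equation}
The load will be the sum of a nominal load $f_0$ and a Gaussian perturbation, obtained by filtering a white noise $W$ on $\R^d$. The following is assumed throughout.

\begin{assumption}\label{ass:R}
The map $\cR\colon L^1(S)\to\R$ is nondecreasing and Lipschitz, and $\cR[X+t]=\cR[X]+t$ for $t\in\R$. The nominal load $f_0\in L^2(S;L^2(\Omega))$ is independent of $W$.
\end{assumption}

We prove three results. Here and below, $\Per$ denotes the perimeter in $\R^d$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that the spectral density of the perturbation is comparable at infinity to $|q|^{2-d}(\log|q|)^{-1-\gamma}$, with $0<\gamma<1/4$. Such a field has finite energy. Whatever its amplitude, \emph{every solution of \eqref{P} is classical} (Theorem \ref{thm:classical}).
\item Let $d=2$, and let the perturbation have correlation length $\eta$ and tend to $\eps W$ as $\eta\to0$. After subtraction of a constant, \eqref{P} $\Gamma$-converges to a problem whose cost is finite only at classical designs. Optimal designs converge strongly along subsequences (Theorem \ref{thm:plane}).
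\item Let $d=3$ and $\eps^2\log(1/\eta)\to\kappa\in(0,\infty)$. Then the $\Gamma$-limit is, up to a constant, the perimeter-penalized problem
\begin{equation}\label{Pk}
\min_{E\subset\Omega,\ |E|=m}\ \cR[-\cE_{\bA_E}(f_0)]+\kappa\,\frac{(\beta-\alpha)^2}{8\pi\alpha\beta(\alpha+\beta)}\,\Per(E)\tag{P$_\kappa$}
\end{equation}
(Theorem \ref{thm:space}). Weaker noise leads to the relaxed problem, and stronger noise to an isoperimetric problem.
\end{enumerate}
To our knowledge, neither the restoration of classical solutions by noise nor the derivation of the perimeter penalty from the load has been shown before.

\begin{example}\label{ex}
The expectation and the conditional value-at-risk satisfy Assumption \ref{ass:R}. The numerical example of \cite{AKV} is \eqref{P} on a square for these two risk measures, with a Lagrange multiplier for the volume. Its load is $1$ plus a (truncated) Gaussian field with covariance
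\[
\sigma^2\exp\Big(-\sum_{i=1}^d|x_i-x_i'|/\eta\Big).
\]
This load can serve as $f_0$ in (i). The untruncated field can serve as the perturbation in (ii) and (iii), with $\eps^2=\sigma^2(2\eta)^d$.
\end{example}

\begin{remark}
Several of our tools are borrowed. The Fourier argument in Theorem \ref{thm:defect} is of the kind used for the Hashin--Shtrikman bounds, and Lemma \ref{lem:cell} quantifies Tartar's sequential laminates; see \cite[Chapter 2]{A}. Lemma \ref{lem:multilevel} is a variant of the square function estimates in \cite{Dor,Osw}. A logarithmic scaling that yields the perimeter appears in \cite{ABS}. The idea that, in such a scaling, an interface is flat on most scales is that of Conti, Garroni and M\"uller \cite{CGM}. We implement it with the semigroup calculus of Bakry and Ledoux \cite{BL}.
\end{remark}

The paper is arranged as follows. Section \ref{sec:defect} estimates how much energy a design loses under an oscillating load. Section \ref{sec:classical} combines this with a quantitative approximation of relaxed designs to prove (i). Sections \ref{sec:plane} and \ref{sec:space} treat (ii) and (iii), and Section \ref{sec:conclusion} lists some open questions.

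\section{$H$-convergence and the defect of a design}\label{sec:defect}

Functions on $\Omega$ are extended by zero, $\|\cdot\|$ is the $L^2$ norm, and $\hat v(p)=\int v(x)e^{-ip\cdot x}dx$. Positive constants $c,C$ may depend on the fixed data, but not on the design unless this is indicated. We write $X\asymp Y$ if $cY\le X\le CY$.

Let $\lambda_\vartheta^-=(\vartheta/\alpha+(1-\vartheta)/\beta)^{-1}$ and $\lambda_\vartheta^+=\vartheta\alpha+(1-\vartheta)\beta$. The set $K(\vartheta)$ consists of the symmetric matrices whose eigenvalues lie in $[\lambda^-_\vartheta,\lambda^+_\vartheta]$ and, if $0<\vartheta<1$, satisfy
\begin{equation}\label{eq:K}
\sum_i\frac1{\lambda_i-\alpha}\le\frac1{\lambda_\vartheta^--\alpha}+\frac{d-1}{\lambda_\vartheta^+-\alpha},\qquad
\sum_i\frac1{\beta-\lambda_i}\le\frac1{\beta-\lambda_\vartheta^-}+\frac{d-1}{\beta-\lambda_\vartheta^+}.
\end{equation}
We use the weak-$*$ topology for $\theta$ and the $H$-topology for $\bA$. Thus $\bA_j\to\bA$ means that $G_{\bA_j}f\rightharpoonup G_\bA f$ in $H^1_0(\Omega)$ for all $f\in H^{-1}(\Omega)$. The condition $\bA\in K(\theta)$ is closed under this convergence, and $\cA$ is compact and metrizable \cite{MT}, \cite[Chapters 1 and 2]{A}. By dominated convergence, $\bA\mapsto\cE_\bA(f)$ is continuous into $L^1(S)$. Hence \eqref{P} has a solution, as in \cite[Theorem 2.5]{AKV}.

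Recall that
\begin{equation}\label{eq:energy}
\cE_\bA(f)=\max_{v\in H^1_0(\Omega)}\Big(2\langle f,v\rangle-\int_\Omega\bA\nabla v\cdot\nabla v\Big)=\min_{-\dv\sigma=f}\int_\Omega\bA^{-1}\sigma\cdot\sigma .
\end{equation}
For complex $f$ we add the energies of the real and imaginary parts. Given a design, set
\[
b=\frac\theta\alpha+\frac{\chi_\Omega-\theta}\beta\quad\text{on }\R^d,\qquad \bB=b\Id-\bA^{-1}\quad\text{on }\Omega .
\]
Then $0\le\bB\le\alpha^{-1}\Id$. The number $\mathsf b=\int b$ is the same for all designs in $\cA$.

\begin{definition}
For $\psi\in H^1(\Omega;\mathbb C)$, let $D[\psi]=\int_\Omega b|\nabla\psi|^2-\cE_\bA(-\Delta\psi)$. With $e_q(x)=e^{iq\cdot x}$, the \emph{defect} of $(\theta,\bA)$ at the frequency $q\ne0$ is
\[
\delta(q)=|q|^{-2}D[e_q]=\mathsf b-|q|^2\cE_\bA(e_q).
\]
Its mean over the sphere $|q|=k$ is denoted by $\bar\delta(k)$.
\end{definition}

Completing the square in \eqref{eq:energy} gives
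\begin{equation}\label{eq:D}
D[\psi]=\int_\Omega|\bB^{1/2}\nabla\psi|^2+\min_{v\in H^1_0(\Omega;\mathbb C)}\int_\Omega\big|\bA^{1/2}(\bA^{-1}\nabla\psi-\nabla v)\big|^2 .
\end{equation}
So $D$ is a bounded nonnegative Hermitian form, and $0\le\delta\le\mathsf b$. For fixed $q$, the defect is continuous on $\cA$.

We compare the defect with a measure of mixing. Let $\phi$ be the standard Gaussian density on $\R^d$, let $\phi_r=r^{-d}\phi(\cdot/r)$, and write $v_r=\phi_r*v$. Define the seminorm $[\,\cdot\,]_r$ and, for $0\le v\le\chi_\Omega$, the quantity $V_r$ by
\[
[v]_r^2=\int(1-e^{-r^2|p|^2})|\hat v|^2\frac{dp}{(2\pi)^d},\qquad V_r(v)=\int v_r(1-v_r)=\int v(1-v)+[v]_r^2 .
\]
Plancherel's theorem, and the bound $\|\chi_E(\cdot+z)-\chi_E\|_{L^1}\le|z|\Per(E)$, give
\begin{gather}
\|v-v_r\|^2+r^2\|\nabla v_r\|^2\le2[v]_r^2,\label{eq:smooth}\\
V_r(\chi_E)=[\chi_E]_r^2=\int_E\int_{\R^d\setminus E}\phi_{\sqrt2r}(x-y)\,dy\,dx\le Cr\Per(E).\label{eq:heat}
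\end{gather}

\begin{theorem}\label{thm:defect}
For every $(\theta,\bA)\in\cA$ and $|q|=k\ge1$,
\[
\bar\delta(k)\ge cV_{1/k}(\theta)-\frac Ck,\qquad \delta(q)\le CV_{1/k}(\theta)+\frac Ck .
\]
\end{theorem}

\begin{proof}
Write $q=k\omega$ and $r=1/k$. Since $|\bB\omega|^2\le\alpha^{-1}\bB\omega\cdot\omega$, formula \eqref{eq:D} implies
\begin{equation}\label{eq:split}
\delta(q)\asymp\int_\Omega\bB\omega\cdot\omega+\min_{v\in H^1_0(\Omega;\mathbb C)}\|b\,\omega e_q-\nabla v\|^2 .
\end{equation}
For $0<\theta<1$, the first inequality in \eqref{eq:K} yields
\[
\sum_i\frac{\lambda_i-\lambda^-_\theta}{(\lambda_\theta^--\alpha)^2}\ge\sum_i\Big(\frac1{\lambda_\theta^--\alpha}-\frac1{\lambda_i-\alpha}\Big)\ge\frac{(d-1)(\lambda_\theta^+-\lambda_\theta^-)}{(\lambda_\theta^--\alpha)(\lambda_\theta^+-\alpha)} .
\]
Moreover, $(\lambda_\theta^--\alpha)/(\lambda_\theta^+-\alpha)=\lambda_\theta^-/\beta$ and $\lambda_\theta^+-\lambda_\theta^-\asymp\theta(1-\theta)$. Together with $\lambda_i\le\lambda^+_\theta$, this shows that $\tr\bB\asymp\theta(1-\theta)$. Thus the first term in \eqref{eq:split} is at most $C\int\theta(1-\theta)$, and its mean over $\omega$ is at least $c\int\theta(1-\theta)$.

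At the point $p+q$, the Fourier transform of $b\,\omega e_q$ equals $\hat b(p)\omega$, while that of $\nabla v$ is parallel to $p+q$. The squared distance from $\omega$ to the line spanned by $p+q$ is
\[
\frac{|p|^2-(p\cdot\omega)^2}{|p+q|^2}\ge\frac{|p|^2-(p\cdot\omega)^2}{(|p|+k)^2}.
\]
The mean of the right-hand side over $\omega$ is at least $\frac18\min\{1,r^2|p|^2\}$. So the second term in \eqref{eq:split} has mean at least $\frac18[b]_r^2$.

For the upper bound, take $v=\zeta b_re_q/(ik)$ with $\zeta=\min\{1,k\dist(\cdot,\R^d\setminus\Omega)\}$. Since $|\Omega\cap\{\zeta<1\}|\le Cr$, estimate \eqref{eq:smooth} gives
\[
\|b\,\omega e_q-\nabla v\|^2\le C\big(\|b-b_r\|^2+r^2\|\nabla b_r\|^2+r\big)\le C([b]_r^2+r).
\]
Finally, $b=(\alpha^{-1}-\beta^{-1})\theta+\beta^{-1}\chi_\Omega$ and $[\chi_\Omega]_r^2\le Cr$, so both claims follow.
\end{proof}

Let us now introduce the noise. The white noise $W$ is a linear isometry from $L^2(\R^d)$ to centered Gaussian variables. For a bounded even function $\Sigma\ge0$, let $\Lambda_\Sigma$ be the Fourier multiplier with symbol $\sqrt\Sigma$. The stationary field with \emph{spectral density} $\Sigma$ is defined by $\langle W_\Sigma,v\rangle=W(\Lambda_\Sigma v)$. For a symmetric Hilbert--Schmidt operator $\mathsf T$, we denote the double Wiener integral by $Q(\mathsf T)$. The map $Q$ is linear, $Q(y\otimes y)=W(y)^2-\|y\|^2$, and $\E Q(\mathsf T)^2=2\|\mathsf T\|_{HS}^2$. We regard $G_\bA$ as an operator on $L^2(\R^d)$.

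\begin{lemma}\label{lem:noise}
Let $\int\Sigma(q)(1+|q|^2)^{-1}dq<\infty$. Then $W_\Sigma\in L^p(S;H^{-1}(\Omega))$ for all $p<\infty$. With $\mathsf T=\Lambda_\Sigma G_\bA\Lambda_\Sigma$,
\[
\cE_\bA(W_\Sigma)=\tr\mathsf T+Q(\mathsf T),\qquad \tr\mathsf T=\int\Sigma(q)\,\frac{\mathsf b-\delta(q)}{|q|^2}\,\frac{dq}{(2\pi)^d}.
\]
\end{lemma}

\begin{proof}
Let $(v_j)$ be an orthonormal basis of $H^1_0(\Omega)$ for the product $\int\bA\nabla u\cdot\nabla v$. Then $\cE_\bA(f)=\sum|\langle f,v_j\rangle|^2$ and $\mathsf T=\sum\Lambda_\Sigma v_j\otimes\Lambda_\Sigma v_j$. By Plancherel's theorem, $\tr\mathsf T=(2\pi)^{-d}\int\Sigma(q)\cE_\bA(e_q)\,dq$. This is finite, because $\cE_\bA(e_q)\le C/(1+|q|^2)$. Therefore $\sum W(\Lambda_\Sigma v_j)^2$ converges in $L^1(S)$ to $\tr\mathsf T+Q(\mathsf T)$. In particular $W_\Sigma$ is a Gaussian element of $H^{-1}(\Omega)$, and so it has all moments.
\end{proof}

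\section{Existence of classical solutions}\label{sec:classical}

By Theorem \ref{thm:defect}, the mean defect of a composite stays bounded below at high frequencies, while the defect of a set of finite perimeter decays. To exploit this, we replace a relaxed design by a classical one, controlling both the loss of energy and the perimeter. No regularity of the design is available.

Let $\mathcal T_h$ be the standard triangulation of $\R^d$ with nodes $h\mathbb Z^d$, in which each cube is divided into $d!$ simplices. For a simplex $T$, define the symmetric matrix $\ba(\bA;T)$ by
\begin{equation}\label{eq:cell}
\ba(\bA;T)\xi\cdot\xi=\min_{w\in H^1_0(T)}\frac1{|T|}\int_T\bA(\xi+\nabla w)\cdot(\xi+\nabla w).
\end{equation}

\begin{lemma}\label{lem:cell}
Let $T\in\mathcal T_h$, let $\bA\in K(\theta)$ a.e.\ on $T$, and let $n\ge1$ be an integer. There is a set $E\subset T$ such that
\[
|E|=\int_T\theta,\qquad \Per(E)\le Cn^{2d+1}h^{d-1},\qquad \ba(\bA_E;T)\le\ba(\bA;T)+\frac Cn\Id .
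\]
\end{lemma}

\begin{proof}
We may assume that $h=1$ and that the mean $\vartheta$ of $\theta$ on $T$ lies in $(0,1)$. Cover the unit cube, up to a null set, by disjoint translated and dilated copies of $T$. Copy $(\theta,\bA)$ into each of them and extend periodically. The homogenized matrix $\bM$ of this medium lies in $K(\vartheta)$, by closedness. Pasting together rescaled minimizers of \eqref{eq:cell} shows that $\bM\le\ba(\bA;T)$.

Let $\lambda_i$ and $\bn_i$ be the eigenvalues and orthonormal eigenvectors of $\bM$, and define $s_i$ by
\begin{equation}\label{eq:lam}
\frac{1-\vartheta}{\lambda_i-\alpha}=\frac1{\beta-\alpha}+\frac{\vartheta s_i}\alpha .
\end{equation}
The bound $\lambda_i\le\lambda_\vartheta^+$ says that $s_i\ge0$, and the first inequality in \eqref{eq:K} says that $\sum s_i\le1$. Increase $s_1$ until $\sum s_i=1$; this only decreases $\bM$. Put $p_i=1-\vartheta(s_1+\dots+s_i)$, $p_0=1$ and $t_i=p_i/p_{i-1}$. Starting from $\bM_0=\beta\Id$, let $\bM_i$ be the simple laminate of $\bM_{i-1}$ and $\alpha\Id$ with normal $\bn_i$ and proportions $t_i$ and $1-t_i$. The lamination formula
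\[
t_i(\bM_i-\alpha\Id)^{-1}=(\bM_{i-1}-\alpha\Id)^{-1}+\alpha^{-1}(1-t_i)\,\bn_i\otimes\bn_i
\]
and \eqref{eq:lam} give $\bM_d=\bM$.

Let $Y$ be a unit cube with edges parallel to $\bn_1,\dots,\bn_d$. We construct sets $E_i\subset Y$ with $\big||E_i|-(1-p_i)\big|\le C/n$ and $\Per(E_i)\le Cn^{2i}$, such that for each $\xi$ there is $w_i\in H^1_0(Y)$ with
\[
|\nabla w_i|\le C|\xi|,\qquad\int_Y\bA_{E_i}(\xi+\nabla w_i)\cdot(\xi+\nabla w_i)\le\bM_i\xi\cdot\xi+\frac Cn|\xi|^2 .
\]
Take $E_0=\emptyset$ and $w_0=0$. In step $i$, round $t_i$ to a multiple of $1/n$, which changes $\bM_i$ by $O(1/n)$. Layer $\bM_{i-1}$ and $\alpha\Id$ in $Y$ with period $1/n$. This medium is constant on the subcubes of side $n^{-2}$. Its corrector is affine on each subcube, is of size $O(|\xi|/n)$, and has gradient $O(|\xi|)$. Cut the corrector off within distance $1/n$ of $\partial Y$, at a cost of $C|\xi|^2/n$ in energy.

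Now replace $\bM_{i-1}$ by a rescaled copy of the design $E_{i-1}$ in every subcube that it occupies. This defines $E_i$. In each such subcube outside the cut-off layer, add to the corrector the rescaled function $w_{i-1}$ for the local gradient. This defines $w_i$. The bounds on volume, gradient and energy follow from the inductive hypothesis, and $\Per(E_i)\le n^2(\Per(E_{i-1})+2d)$.

Fill $T$, up to a volume $C/n$, with a grid of translates of $n^{-1}Y$, and copy $E_d$ and $w_d$ into each. The resulting set has perimeter at most $Cn^{2d+1}$, and its volume is within $C/n$ of $\int_T\theta$. Correct the volume by adding or removing the intersection of $T$ with a suitable half-space. This changes the material on a set of measure at most $C/n$ and adds at most $C$ to the perimeter. Since the test gradients are bounded by $C|\xi|$, we obtain $\ba(\bA_E;T)\le\bM+(C/n)\Id$.
\end{proof}

\begin{lemma}\label{lem:multilevel}
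For $0<h\le1$ there is a linear map $u\mapsto u^h$ on $H^1_0(\Omega)$ such that $u^h$ is continuous, affine on each $T\in\mathcal T_h$, and zero on each $T\not\subset\Omega$. For $h_j=2^{-j}h_0$ with $h_0\le1$,
\[
\|\nabla u^h\|\le C\|\nabla u\|,\qquad\sum_{j\ge0}h_j^{-2}\|u-u^{h_j}\|^2\le C\|\nabla u\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\tilde u$ be the convolution of $u$ with a standard even mollifier of radius $h$, and let $z$ be the nodal interpolant of $\tilde u$. By the Bramble--Hilbert lemma,
\[
\|\tilde u-z\|^2+h^2\|\nabla(\tilde u-z)\|^2\le C\sum_{l=2}^dh^{2l}\|\nabla^l\tilde u\|^2 .
\]
Both the right-hand side and $\|u-\tilde u\|^2$ are bounded by $C\int\min\{1,h^4|p|^4\}|\hat u|^2dp$. Let $\rho=\dist(\cdot,\R^d\setminus\Omega)$, and obtain $u^h$ from $z$ by setting the nodal values to zero where $\rho\le\sqrt d\,h$. Then
\[
\|z-u^h\|^2+h^2\|\nabla(z-u^h)\|^2\le C\int_{\{\rho\le(\sqrt d+1)h\}}u^2 .
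\]
Divide these estimates by $h^2$ and sum over $h=h_j$. The sum is at most $C\int|p|^2|\hat u|^2+C\int_\Omega u^2/\rho^2$, which is at most $C\|\nabla u\|^2$ by Hardy's inequality. As $\|\nabla\tilde u\|\le\|\nabla u\|$, both claims follow.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $(\theta,\bA)\in\cA$, $f\in L^2(S;L^2(\Omega))$ and $k\ge1$, and let $n\ge1$ be an integer. There is a deterministic classical design $E$ such that $\Per(E)\le Ce^{n^4}k$ and
\[
\E\big(\cE_\bA(f)-\cE_{\bA_E}(f)\big)_+\le\frac Cn\,\E\big(\|f\|_{H^{-1}}^2+k^{-2}\|f\|^2\big).
\]
The constant depends only on $\Omega$, $\alpha$ and $\beta$.
\end{lemma}

\begin{proof}
Let $u=G_\bA f$. Apply Lemma \ref{lem:multilevel} with $h_0=1/(nk)$ and take expectations. Among the first $n^4$ scales $h_j$ there is one, denoted by $h$, with
\begin{equation}\label{eq:good}
h^{-2}\,\E\|u-u^h\|^2\le Cn^{-4}\,\E\|\nabla u\|^2 .
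\end{equation}
In each $T\in\mathcal T_h$ with $T\subset\Omega$, define $E$ by Lemma \ref{lem:cell}. In the rest of $\Omega$, let $E$ coincide with a half-space chosen so that $|E|=m$. Then
\[
\Per(E)\le Cn^{2d+1}/h\le Cn^{2d+2}2^{n^4}k\le Ce^{n^4}k .
\]

Fix a realization of $f$ and a simplex $T\subset\Omega$, and let $\xi_T=\nabla u^h|_T$. Test \eqref{eq:cell} with $w=\zeta(u-u^h)$, where $\zeta=\min\{1,nh^{-1}\dist(\cdot,\partial T)\}$. We have
\[
\xi_T+\nabla w=(1-\zeta)\xi_T+\zeta\nabla u+(u-u^h)\nabla\zeta,\qquad |T\cap\{\zeta<1\}|\le C|T|/n .
\]
Young's inequality and convexity give
\[
|T|\,\ba(\bA;T)\xi_T\cdot\xi_T\le\Big(1+\frac1n\Big)\int_T\bA\nabla u\cdot\nabla u+\frac Cn|T||\xi_T|^2+\frac{Cn^3}{h^2}\int_T|u-u^h|^2 .
\]
Let $w_T$ minimize \eqref{eq:cell} for $\bA_E$ and $\xi_T$, and put $v=u^h+\sum_{T\subset\Omega}w_T\in H^1_0(\Omega)$. Lemmas \ref{lem:cell} and \ref{lem:multilevel} and the last inequality imply
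\[
\int_\Omega\bA_E\nabla v\cdot\nabla v\le\int_\Omega\bA\nabla u\cdot\nabla u+\frac Cn\|\nabla u\|^2+\frac{Cn^3}{h^2}\|u-u^h\|^2 .
\]
By Poincar\'e's inequality on each $T$, we also have $\|u-v\|\le Ch\|\nabla u\|$. Inserting $v$ in \eqref{eq:energy}, we find
\[
\cE_\bA(f)-\cE_{\bA_E}(f)\le Ch\|f\|\|\nabla u\|+\frac Cn\|\nabla u\|^2+\frac{Cn^3}{h^2}\|u-u^h\|^2 .
\]
The claim follows from \eqref{eq:good}, $h\le1/(nk)$ and $\|\nabla u\|\le C\|f\|_{H^{-1}}$.
\end{proof}

\begin{assumption}\label{ass:rough}
The function $\Sigma\ge0$ is bounded and even. For some $\gamma\in(0,\frac14)$ and all sufficiently large $|q|$,
\[
\Sigma(q)\asymp|q|^{2-d}(\log|q|)^{-1-\gamma}.
\]
\end{assumption}

By Lemma \ref{lem:noise}, the field $W_\Sigma$ then belongs to $L^p(S;H^{-1}(\Omega))$ for every $p<\infty$.

\begin{theorem}\label{thm:classical}
Let Assumptions \ref{ass:R} and \ref{ass:rough} hold, and let $f=f_0+\eps W_\Sigma$ with $\eps>0$. Then every solution of \eqref{P} is classical. In particular, the unrelaxed problem
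\[
\min_{E\subset\Omega,\ |E|=m}\cR[-\cE_{\bA_E}(f)]
\]
has a solution.
\end{theorem}

\begin{proof}
Constants may depend on $\eps$. For large $k$, write $W_\Sigma=W_<+W_>$, where the two fields have densities $\Sigma\chi_{\{|q|\le k\}}$ and $\Sigma\chi_{\{|q|>k\}}$. Let $\Lambda_>$ be the multiplier of the second. The load $f_<=f_0+\eps W_<$ is independent of $W_>$. Since $\int_{|q|\le k}\Sigma\le Ck^2$, it satisfies
\begin{equation}\label{eq:low}
\E\big(\|f_<\|_{H^{-1}}^2+k^{-2}\|f_<\|^2\big)\le C .
\end{equation}
For any design, Lemma \ref{lem:noise} gives, with $\mathsf T=\Lambda_>G_\bA\Lambda_>$,
\[
\cE_\bA(f)=\cE_\bA(f_<)+2\eps\langle W_>,G_\bA f_<\rangle+\eps^2Q(\mathsf T)+\eps^2\tr\mathsf T .
\]
We have $\|\Lambda_>v\|\le Ck^{-1}\|\nabla v\|$ on $H^1_0(\Omega)$. By independence, $\E\langle W_>,G_\bA f_<\rangle^2\le Ck^{-2}$. The same inequality shows that $\|\mathsf T\|_{op}=\|\Lambda_>G_\bA^{1/2}\|_{op}^2\le Ck^{-2}$, so that
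\[
\E Q(\mathsf T)^2\le2\|\mathsf T\|_{op}\tr\mathsf T\le Ck^{-2}.
\]
By Assumption \ref{ass:R}, we therefore have, uniformly on $\cA$,
\begin{equation}\label{eq:decomp}
\cR[-\cE_\bA(f)]=\cR[-\cE_\bA(f_<)]+\Pi_k(\theta,\bA)-c_k+O(1/k).
\end{equation}
Here $c_k$ does not depend on the design, and
\[
\Pi_k(\theta,\bA)=\eps^2\int_{|q|>k}\Sigma(q)\frac{\delta(q)}{|q|^2}\frac{dq}{(2\pi)^d}\asymp\int_k^\infty\frac{\bar\delta(t)\,dt}{t(\log t)^{1+\gamma}} .
\]

Let $(\theta^*,\bA^*)$ solve \eqref{P}. Since $V_r(\theta^*)\ge\int\theta^*(1-\theta^*)$ for all $r$, Theorem \ref{thm:defect} gives
\[
\Pi_k(\theta^*,\bA^*)\ge\frac c{(\log k)^\gamma}\int_\Omega\theta^*(1-\theta^*)-\frac Ck .
\]
Let $E$ be given by Lemma \ref{lem:approx} for this design and the load $f_<$. Assumption \ref{ass:R} implies $\cR[X]-\cR[X']\le C\,\E(X-X')_+$. Hence, by \eqref{eq:low},
\[
\cR[-\cE_{\bA_E}(f_<)]\le\cR[-\cE_{\bA^*}(f_<)]+C/n .
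\]
By Theorem \ref{thm:defect} and \eqref{eq:heat}, the defect of $E$ satisfies $\bar\delta(t)\le C\min\{1,e^{n^4}k/t\}$. Consequently,
\[
\Pi_k(\chi_E,\bA_E)\le Cn^4(\log k)^{-1-\gamma}.
\]
We insert the last three estimates in \eqref{eq:decomp} and use the optimality of $(\theta^*,\bA^*)$:
\[
\int_\Omega\theta^*(1-\theta^*)\le C\Big(\frac{n^4}{\log k}+\frac{(\log k)^\gamma}n+\frac{(\log k)^\gamma}k\Big).
\]
Choose $\log k=n^a$ with $4<a<1/\gamma$, and let $n\to\infty$. It follows that $\theta^*$ is a characteristic function. As $K(0)=\{\beta\Id\}$ and $K(1)=\{\alpha\Id\}$, the design is classical.
\end{proof}

\begin{remark}
The theorem also holds if the volume constraint is replaced by a term $\lambda\int_\Omega\theta$ in the objective, as in \cite{AKV}. Indeed, a solution of that problem is either a pure phase or a solution of \eqref{P} for its own volume.
\end{remark}

\section{Short correlation lengths and white noise in the plane}\label{sec:plane}

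From now on $d\in\{2,3\}$, and the perturbation is a random function with correlation length $\eta$.

\begin{assumption}\label{ass:short}
The function $\Sigma\ge0$ is bounded, even, integrable and continuous at $0$, with $\Sigma(0)=1$. The load is $f_\eta=f_0+\eps W_{\Sigma(\eta\,\cdot)}$, where $0<\eta<1/2$.
\end{assumption}

Example \ref{ex} corresponds to $\Sigma(q)=\prod_i(1+q_i^2)^{-1}$. The expected energy of $W_{\Sigma(\eta\,\cdot)}$ diverges as $\eta\to0$. We compensate for this by a constant, which does not change the solutions of \eqref{P}:
\[
F_\eta(\theta,\bA)=\cR[-\cE_\bA(f_\eta)]+\eps^2\,\mathsf b\int_{|q|>1}\frac{\Sigma(\eta q)}{|q|^2}\frac{dq}{(2\pi)^d}.
\]
Write $\Lambda_\eta=\Lambda_{\Sigma(\eta\,\cdot)}$. By Lemma \ref{lem:noise},
\begin{equation}\label{eq:F}
F_\eta=\cR[X_\eta]+\eps^2P_\eta,
\end{equation}
where
\begin{align*}
X_\eta&=-\cE_\bA(f_0)-2\eps W(\Lambda_\eta G_\bA f_0)-\eps^2Q(\Lambda_\eta G_\bA\Lambda_\eta),\\
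P_\eta&=\int_{|q|>1}\Sigma(\eta q)\frac{\delta(q)}{|q|^2}\frac{dq}{(2\pi)^d}-\int_{|q|<1}\Sigma(\eta q)\,\cE_\bA(e_q)\frac{dq}{(2\pi)^d}.
\end{align*}
The last integral is bounded uniformly in $\eta$ and in the design. Setting $\eta=0$, so that $\Lambda_0$ is the identity, defines $X_0$, $P_0$ and $F_0$. Thus $F_0\colon\cA\to(-\infty,\infty]$ is the renormalized cost for the load $f_0+\eps W$.

\begin{lemma}\label{lem:X}
For fixed $\eps$, the map $X_0\colon\cA\to L^1(S)$ is well defined and continuous, and $X_\eta\to X_0$ uniformly on $\cA$. Moreover, with $C$ independent of $\eps$ and $\eta$,
\begin{equation}\label{eq:X}
\E|X_\eta+\cE_\bA(f_0)|\le C(\eps+\eps^2).
\end{equation}
\end{lemma}

\begin{proof}
The embeddings $H^1_0(\Omega)\subset L^2(\Omega)\subset H^{-1}(\Omega)$ are compact, so $\bA\mapsto G_\bA$ is continuous in the operator norm of $L^2$. Since $0\le G_\bA\le G_{\alpha\Id}$, the $j$th eigenvalue of $G_\bA$ is at most $Cj^{-2/d}$. For $d\le3$, these operators are therefore bounded in the Schatten class of order $7/4$. By interpolation, $\bA\mapsto G_\bA$ is continuous in the Hilbert--Schmidt norm, and its range is compact.

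The operators $\Lambda_\eta$ are self-adjoint and uniformly bounded, and they converge strongly to the identity. Hence $\Lambda_\eta G_\bA$ and $\Lambda_\eta G_\bA\Lambda_\eta$ converge to $G_\bA$ in the Hilbert--Schmidt norm, uniformly on $\cA$. All claims now follow from the identities $\E W(\mathsf Tf_0)^2=\E\|\mathsf Tf_0\|^2$ and $\E Q(\mathsf T)^2=2\|\mathsf T\|_{HS}^2$.
\end{proof}

In the plane, the noise generates a penalty comparable to
\[
\Per_{\log}(E)=\int_E\int_{\R^2\setminus E}\frac{e^{-|x-y|^2/4}}{|x-y|^2}\,dy\,dx .
\]
On subsets of $\Omega$, this differs by a bounded amount from the $0$-fractional perimeter of \cite{DNP}.

\begin{theorem}\label{thm:plane}
Let $d=2$, let Assumptions \ref{ass:R} and \ref{ass:short} hold, and fix $\eps>0$.
\begin{enumerate}[label=(\roman*)]
\item As $\eta\to0$, the functionals $F_\eta$ converge to $F_0$ pointwise and in the sense of $\Gamma$-convergence on $\cA$.
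\item We have $F_0=+\infty$ at every design that is not classical, and
\[
c\Per_{\log}(E)-C\le F_0(\chi_E,\bA_E)\le C\Per_{\log}(E)+C .
\]
\item Solutions $(\theta^\eta,\bA^\eta)$ of \eqref{P} with $f=f_\eta$ satisfy
\[
\int_\Omega\theta^\eta(1-\theta^\eta)\le\frac C{\log(1/\eta)} .
\]
Every sequence $\eta\to0$ has a subsequence along which they converge strongly in $L^1(\Omega)$ to a classical design that minimizes $F_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:X} it suffices to consider $P_\eta$. Along a convergent sequence of designs, $\cE_\bA(e_q)$ and $\delta(q)$ converge for each $q$. Since $\delta\ge0$, Fatou's lemma gives the lower bound; the integral over $|q|<1$ converges by dominated convergence. For a fixed design with $P_0<\infty$, dominated convergence gives $P_\eta\to P_0$.

(ii) Up to a bounded term, $P_0=\frac1{2\pi}\int_1^\infty\bar\delta(k)\,dk/k$. By Theorem \ref{thm:defect},
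\[
c\int_0^1V_r(\theta)\frac{dr}r-C\le P_0\le C\int_0^1V_r(\theta)\frac{dr}r+C .
\]
The integral is infinite unless $\theta(1-\theta)=0$ a.e. For $\theta=\chi_E$ it equals $\frac1{2\pi}\Per_{\log}(E)$, by \eqref{eq:heat}.

(iii) Comparison with one set of finite perimeter shows that $P_\eta(\theta^\eta,\bA^\eta)\le C$. Choose $t>0$ such that $\Sigma\ge1/2$ for $|q|\le t$. Then $\int_1^{t/\eta}\bar\delta(k)\,dk/k\le C$, and Theorem \ref{thm:defect} gives the stated rate. By (i) and compactness, a subsequence converges in $\cA$ to a minimizer of $F_0$, which is classical by (ii). For functions with values in $[0,1]$, weak-$*$ convergence to a characteristic function implies convergence in $L^1(\Omega)$. The bounds $\lambda^-_{\theta^\eta}\Id\le\bA^\eta\le\lambda^+_{\theta^\eta}\Id$ then give the strong convergence of $\bA^\eta$.
\end{proof}

\section{The perimeter penalty in three dimensions}\label{sec:space}

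Let $d=3$, and set
\[
\ell=\log\frac1\eta,\qquad\mu(b_1,b_2)=\frac{(b_1-b_2)^2}{b_1+b_2},\qquad\mu_*=\mu\Big(\frac1\alpha,\frac1\beta\Big)=\frac{(\beta-\alpha)^2}{\alpha\beta(\alpha+\beta)} .
\]
We shall identify the $\Gamma$-limit of $P_\eta/\ell$. Theorem \ref{thm:defect} gives only its order of magnitude. For the exact constant, we must show that no diffuse or finely structured interface does better than a flat one.

\subsection{Flatness on most scales}

Let $N$ be the standard normal distribution function, and let $I=N'\circ N^{-1}$, with $I(0)=I(1)=0$. Then $II''=-1$ on $(0,1)$. For measurable $v\colon\R^3\to[0,1]$, define
\[
a(v)=\int v\phi,\qquad g(v)=\Big|\int y\,v(y)\phi(y)\,dy\Big|,\qquad Z(v)=I(a(v))-g(v).
\]
These functions are weak-$*$ continuous. For a unit vector $\bn$ and prescribed $a(v)\in(0,1)$, the unique maximizer of $\int(y\cdot\bn)v\phi$ is the characteristic function of a half-space, and the maximum is $I(a(v))$. Hence $Z(v)\ge0$, with equality only if $v$ is $0$, $1$ or the characteristic function of a half-space. For the rescaled function $v^{x,r}=v(x+r\,\cdot)$ we have
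\begin{equation}\label{eq:blow}
a(v^{x,r})=v_r(x),\qquad g(v^{x,r})=r|\nabla v_r(x)| .
\end{equation}

\begin{lemma}\label{lem:flat}
If $0\le v\le\chi_\Omega$ and $0<r_1<1/2$, then
\[
\int_{r_1}^1\int_{\R^3}Z(v^{x,r})\,dx\,\frac{dr}{r^2}\le C\sqrt{\log(1/r_1)}\;\frac{V_{r_1}(v)}{r_1}+C .
\]
\end{lemma}

\begin{proof}
We may assume $v\ne0$. Then $0<v_r<1$, and $v_r$ has Gaussian decay. We have $\partial_rv_r=r\Delta v_r$, and $Z\ge0$ means that $r|\nabla v_r|\le I(v_r)$. Therefore
\[
\partial_rI(v_r)=r\Delta I(v_r)+\frac{r|\nabla v_r|^2}{I(v_r)}\le r\Delta I(v_r)+|\nabla v_r| .
\]
Integration in $x$ gives
\[
\frac d{dr}\Big(\frac1r\int I(v_r)\Big)\le-\frac1{r^2}\int Z(v^{x,r})\,dx .
\]
So the left-hand side of the claim is at most $r_1^{-1}\int I(v_{r_1})$. Write $y=z(1-z)$ and recall that $I(z)\le Cy\sqrt{\log(1/y)}$. Distinguishing the cases $y\ge r_1^4$ and $y<r_1^4$, we get
\[
I(z)\le C\sqrt{\log(1/r_1)}\,z(1-z)+Cr_1\sqrt z .
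\]
Since $\int\sqrt{v_{r_1}}\le C$, the lemma follows.
\end{proof}

For bounded $b\ge0$ on $\R^3$, let
\[
\Phi(b)=\sup\Big\{\int b\,(2\nabla\phi\cdot\tau-|\tau|^2):\ \tau\in L^2(\R^3;\R^3),\ \dv\tau=0\Big\}.
\]
This functional is nonnegative and weak-$*$ lower semicontinuous. Take $\sigma=\nabla\psi-\tau$ in \eqref{eq:energy} and use $\bA^{-1}\le b\Id$. This gives $D[\psi]\ge\int b\,(2\nabla\psi\cdot\tau-|\tau|^2)$ for real $\psi$, and by scaling,
\begin{equation}\label{eq:dual}
D[\phi_r(\cdot-x)]\ge r^{-5}\Phi(b^{x,r}).
\end{equation}
For $\nu>0$, put
\[
H_\nu(z)=\int_0^z\big(2\sqrt\pi\,I(t)-\nu\big)_+dt,\qquad L_\nu(v)=H_\nu'(a(v))\,g(v).
\]
Note that $H_\nu(1)\to2\sqrt\pi\int_\R(N')^2=1$ as $\nu\to0$.

\begin{lemma}\label{lem:local}
For each $\nu>0$ there is a constant $C_\nu$ such that, for all measurable functions $0\le v\le w\le1$ on $\R^3$,
\[
16\pi\,\Phi\Big(\frac v\alpha+\frac{w-v}\beta\Big)\ge\mu_*L_\nu(v)+\frac1\beta L_\nu(w)-C_\nu\big(Z(v)+Z(w)+Z(w-v)\big).
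\]
\end{lemma}

\begin{proof}
First let $b$ take constant values $b_1,b_2\ge0$, not both zero, on the two sides of a plane at distance $t$ from the origin. Let $h$ be the harmonic extension of the trace of $\phi$ on this plane to both sides. On either side,
\[
\int\nabla\phi\cdot\nabla h=\int|\nabla h|^2=N'(t)^2\int_{\R^2}|p|e^{-|p|^2}\frac{dp}{(2\pi)^2}=\frac{N'(t)^2}{8\sqrt\pi}.
\]
Since $h$ is even across the plane, the field $\tau$ equal to $\lambda\nabla h$ on the first side and $-\lambda\nabla h$ on the second is divergence free. With $\lambda=(b_1-b_2)/(b_1+b_2)$ we find
\begin{equation}\label{eq:half}
16\pi\,\Phi(b)\ge\mu(b_1,b_2)\,J,\qquad J=2\sqrt\pi\,N'(t)^2 .
\end{equation}
On the characteristic function of either half-space, $L_\nu<J$.

Now let $\mathcal X$ be the weak-$*$ compact set of pairs $0\le v\le w\le1$ with $2\sqrt\pi\max\{I(a(v)),I(a(w))\}\ge\nu$. Outside $\mathcal X$ we have $L_\nu(v)=L_\nu(w)=0$, and there is nothing to prove. On $\mathcal X$ consider
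\[
U=16\pi\,\Phi\Big(\frac v\alpha+\frac{w-v}\beta\Big)-\mu_*L_\nu(v)-\frac1\beta L_\nu(w),\qquad \mathcal Z=Z(v)+Z(w)+Z(w-v).
\]
Suppose that $\mathcal Z=0$. Then $v$, $w-v$ and $1-w$ describe a partition of $\R^3$ into three sets, each of which is empty, a half-space or the whole space. As $(v,w)\in\mathcal X$, two of them are complementary half-spaces and the third is empty. We apply \eqref{eq:half} in each case.
\begin{itemize}
\item If $w=1$, then $L_\nu(w)=0$ and $16\pi\Phi\ge\mu_*J$.
\item If $v=0$, then $L_\nu(v)=0$ and $16\pi\Phi\ge J/\beta$.
\item If $v=w$, then $16\pi\Phi\ge J/\alpha\ge(\mu_*+1/\beta)J$.
\end{itemize}
Thus $U>0$ wherever $\mathcal Z=0$. The function $U$ is lower semicontinuous and bounded below. So $\{U\le0\}\subset\mathcal X$ is compact, and the continuous function $\mathcal Z$ is bounded away from zero on it. Hence $U+C_\nu\mathcal Z\ge0$ for large $C_\nu$.
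\end{proof}

\subsection{Boundary layers}

\begin{lemma}\label{lem:layer}
Let $E\Subset\Omega$ be a smooth open set with $|E|=m$. Its defect satisfies
\[
\limsup_{k\to\infty}k\,\bar\delta(k)\le\frac\pi4\Big(\mu_*\Per(E)+\frac1\beta\Per(\Omega)\Big).
\]
\end{lemma}

\begin{proof}
Let $O$ be a bounded Lipschitz open set with inner normal $\bn$, let $\zeta\in C^1(\overline O)$ be real, and let $q=k\omega$ with $|\omega|=1$. We first show that
\begin{equation}\label{eq:layer}
\limsup_{k\to\infty}\ \frac1k\min_{w-\zeta e_q\in H^1_0(O)}\int_O|\nabla w|^2\le\int_{\partial O}\zeta^2\sqrt{1-(\omega\cdot\bn)^2}\,d\mathcal H^2 .
\end{equation}
Let $\rho=\dist(\cdot,\R^3\setminus O)$. For Lipschitz sets, $t^{-1}|\{0<\rho<t\}|\to\mathcal H^2(\partial O)$ as $t\to0$ \cite{ACV}. Therefore $\min\{1,\rho/t\}\to\chi_O$ strictly in $BV$. It follows that, weakly as measures,
\[
t^{-1}\chi_{\{0<\rho<t\}}\,(1,\nabla\rho)\,dx\rightharpoonup(1,\bn)\,\mathcal H^2|_{\partial O}.
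\]
Take $z=z_1+iz_2\in C^1(\overline O)$ with $z_1>0$, and write $ke^{-2kz_1\rho}=\int_{k\rho}^\infty2kz_1e^{-2z_1t}dt$. Fubini's theorem and dominated convergence give, for $\psi\in C(\overline O)$,
\begin{equation}\label{eq:mink}
\int_Ok\,e^{-2kz_1\rho}\,\psi\,(1,\nabla\rho)\,dx\to\int_{\partial O}\frac\psi{2z_1}\,(1,\bn)\,d\mathcal H^2 .
\end{equation}
The function $w=\zeta e_qe^{-kz\rho}$ is admissible in \eqref{eq:layer}, and
\[
|\nabla w|^2=e^{-2kz_1\rho}\Big(k^2\zeta^2\big(1+|z|^2-2z_2\,\omega\cdot\nabla\rho\big)+O(k+k^2\rho)\Big).
\]
The error term has a bounded integral. By \eqref{eq:mink},
\[
\frac1k\int_O|\nabla w|^2\to\int_{\partial O}\zeta^2\,\frac{1+|z|^2-2z_2\,\omega\cdot\bn}{2z_1}\,d\mathcal H^2 .
\]
Let $z$ tend boundedly and a.e.\ on $\partial O$ to $\nu+\sqrt{1-(\omega\cdot\bn)^2}+i\,\omega\cdot\bn$, keeping $z_1\ge\nu$, and then let $\nu\to0$. This proves \eqref{eq:layer}.

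Apply \eqref{eq:layer} to $O=E$ with $\zeta=\frac1\alpha-\frac2{\alpha+\beta}$. Apply it also to $O=\Omega\setminus\overline E$, with $\zeta=\frac1\beta-\frac2{\alpha+\beta}$ on $\partial E$ and $\zeta=\frac1\beta$ on $\partial\Omega$. Let $w$ equal the minimizer on each of these two sets. Then $v=be_q-w$ has equal traces on the two sides of $\partial E$ and vanishes on $\partial\Omega$. By \eqref{eq:D},
\[
k^2\delta(q)\le\alpha\int_E|\nabla w|^2+\beta\int_{\Omega\setminus\overline E}|\nabla w|^2 .
\]
We have $\alpha\big(\frac1\alpha-\frac2{\alpha+\beta}\big)^2+\beta\big(\frac1\beta-\frac2{\alpha+\beta}\big)^2=\mu_*$, and the mean of $\sqrt{1-(\omega\cdot\bn)^2}$ over the unit sphere is $\pi/4$. Since $k\delta(k\omega)$ is bounded by Theorem \ref{thm:defect}, Fatou's lemma completes the proof.
\end{proof}

\subsection{The limit problem}

\begin{theorem}\label{thm:gamma}
Let $d=3$ and let Assumption \ref{ass:short} hold. As $\eta\to0$, the functionals $P_\eta/\ell$ $\Gamma$-converge on $\cA$ to the functional $P$ given by
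\[
P(\chi_E,\bA_E)=\frac{\mu_*}{8\pi}\Per(E)+\frac1{8\pi\beta}\Per(\Omega)
\]
on classical designs, and by $+\infty$ elsewhere. Every convergent sequence of designs along which $P_\eta/\ell$ is bounded converges strongly in $L^1(\Omega)$.
\end{theorem}

\begin{proof}
\emph{Compactness.} Let $(\theta^\eta,\bA^\eta)\to(\theta,\bA)$ with $P_\eta(\theta^\eta,\bA^\eta)\le C\ell$. In this step and the next, $b$, $D$, $\delta$ and $P_\eta$ refer to $(\theta^\eta,\bA^\eta)$. Fix $0<\nu<1/4$ and put $k_\eta=\eta^{\nu-1}$. Since $\Sigma(\eta q)\to1$ uniformly for $|q|\le k_\eta$,
\begin{equation}\label{eq:trunc}
\frac1{2\pi^2}\int_0^{k_\eta}\bar\delta(k)\,dk\le P_\eta+o(\ell).
\end{equation}
Hence there is $k\in[\eta^{3\nu-1},\eta^{2\nu-1}]$ with $k\bar\delta(k)\le C/\nu$. With $r_1=1/k$, Theorem \ref{thm:defect} and \eqref{eq:heat} give
\begin{equation}\label{eq:V}
V_{r_1}(\theta^\eta)+V_{r_1}(\chi_\Omega)+V_{r_1}(\chi_\Omega-\theta^\eta)\le C_\nu r_1 .
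\end{equation}
By \eqref{eq:smooth}, the function $z=(\theta^\eta)_{r_1}$ satisfies
\[
\|z-\theta^\eta\|^2+r_1^2\|\nabla z\|^2+\int z(1-z)\le C_\nu r_1 .
\]
As in the Modica--Mortola argument, $\int\sqrt{z(1-z)}\,|\nabla z|\le C_\nu$. So the functions $\int_0^z\sqrt{t(1-t)}\,dt$ are bounded in $BV(\Omega)$. It follows that $\theta^\eta\to\theta$ in $L^1$ and that $\theta=\chi_E$ for some set $E$. As in Theorem \ref{thm:plane}, also $\bA^\eta\to\bA_E$ in $L^1$.

\emph{Lower bound.} In $H^1(\Omega;\mathbb C)$ we have
\[
\phi_r(\cdot-x)=\int e^{-r^2|q|^2/2}e^{-iq\cdot x}e_q\,\frac{dq}{(2\pi)^3}.
\]
The form $D$ is the square of a continuous Hilbert seminorm. Plancherel's theorem for Hilbert space valued functions therefore gives
\[
\int_{\R^3}D[\phi_r(\cdot-x)]\,dx=\frac1{2\pi^2}\int_0^\infty e^{-r^2k^2}k^4\,\bar\delta(k)\,dk .
\]
Multiply by $2r^3$ and integrate from $r_1$ to $r_2=\eta^\nu$. We have
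\[
\int_{r_1}^{r_2}2r^3k^4e^{-r^2k^2}dr\le(1+r_1^2k^2)e^{-r_1^2k^2}\le1 .
\]
The range $k>k_\eta$ contributes $o(1)$, because $\bar\delta\le\mathsf b$, $r_1\ge\eta$ and $r_1k_\eta\ge\eta^{-\nu}$. By \eqref{eq:dual} and \eqref{eq:trunc},
\[
2\int_{r_1}^{r_2}\int_{\R^3}\Phi(b^{x,r})\,dx\,\frac{dr}{r^2}\le P_\eta+o(\ell).
\]
Apply Lemma \ref{lem:local} with $v=(\theta^\eta)^{x,r}$ and $w=(\chi_\Omega)^{x,r}$. By Lemma \ref{lem:flat} and \eqref{eq:V}, the three terms containing $Z$ contribute at most $C_\nu\sqrt\ell$. Using \eqref{eq:blow}, we arrive at
\[
8\pi P_\eta+o(\ell)\ge\int_{r_1}^{r_2}\int_{\R^3}\Big(\mu_*\big|\nabla H_\nu((\theta^\eta)_r)\big|+\frac1\beta\big|\nabla H_\nu((\chi_\Omega)_r)\big|\Big)dx\,\frac{dr}r .
\]
The functions $H_\nu((\theta^\eta)_r)$ and $H_\nu((\chi_\Omega)_r)$ converge in $L^1(\R^3)$ to $H_\nu(1)\chi_E$ and $H_\nu(1)\chi_\Omega$, uniformly for $r\le r_2$. Also, $\log(r_2/r_1)\ge(1-4\nu)\ell$. Lower semicontinuity of the total variation yields
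\[
\liminf_{\eta\to0}P_\eta/\ell\ge(1-4\nu)H_\nu(1)\,P(\chi_E,\bA_E),
\]
and we let $\nu\to0$.

\emph{Upper bound.} Let $E$ be as in Lemma \ref{lem:layer}, and fix $t>0$. Since $\delta(q)\le C_E/|q|$, the frequencies $|q|>t/\eta$ contribute at most $C_E\int_{|q|>t}\Sigma(q)|q|^{-3}dq$ to $P_\eta$. This is finite and independent of $\eta$. Hence
\[
P_\eta(\chi_E,\bA_E)\le\Big(\sup_{|q|\le t}\Sigma\Big)\frac1{2\pi^2}\int_1^{t/\eta}\bar\delta(k)\,dk+C_{E,t}.
\]
Using Lemma \ref{lem:layer} and letting $t\to0$, we get $\limsup P_\eta/\ell\le P$ at $E$.

The upper $\Gamma$-limit is lower semicontinuous, and $L^1$ convergence implies $H$-convergence. It thus remains to approximate any classical design $E$ of finite perimeter by such smooth sets, in $L^1$ and in perimeter. Since $\Omega$ is Lipschitz, there is a smooth vector field whose flow maps $\overline\Omega$ into $\Omega$ for small positive times. Transport $E$ by this flow, and then use the standard approximation by smooth sets \cite[Theorem 3.42]{AFP}. This gives smooth sets $E_j\Subset\Omega$ with $\chi_{E_j}\to\chi_E$ and $\Per(E_j)\to\Per(E)$. As $\Omega$ is connected and $0<m<|\Omega|$, there is $\mathbf y\in C_c^\infty(\Omega;\R^3)$ with $\int_E\dv\mathbf y\ne0$. Transporting $E_j$ by the flow of $\mathbf y$ for a suitable time $t_j\to0$ restores the volume $m$ and changes the perimeter by a factor $1+o(1)$.
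\end{proof}

\begin{theorem}\label{thm:space}
Let $d=3$ and let Assumptions \ref{ass:R} and \ref{ass:short} hold. Let $\eps=\eps_\eta$ satisfy $\eps_\eta^2\log(1/\eta)\to\kappa\in[0,\infty]$. Consider solutions of \eqref{P} with $f=f_\eta$, along a sequence $\eta\to0$ for which they converge in $\cA$.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa=0$, the limit solves the relaxed problem \eqref{P} with $f=f_0$.
\item If $0<\kappa<\infty$, then $F_\eta$ $\Gamma$-converges to $\cR[-\cE_\bA(f_0)]+\kappa P$. The solutions converge strongly in $L^1(\Omega)$, and the limit solves \eqref{Pk}.
\item If $\kappa=\infty$, the solutions converge strongly in $L^1(\Omega)$ to a set of least perimeter among the subsets of $\Omega$ of volume $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\kappa<\infty$, then $\eps_\eta\to0$. By \eqref{eq:X}, $\cR[X_\eta]$ converges uniformly on $\cA$ to the continuous function $\cR[-\cE_\bA(f_0)]$. So (ii) follows from \eqref{eq:F} and Theorem \ref{thm:gamma}.

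If $\kappa=0$, then $\eps_\eta^2P_\eta\ge-o(1)$ on $\cA$. By Theorem \ref{thm:defect}, $\eps_\eta^2P_\eta\to0$ at each classical design of finite perimeter. By Lemma \ref{lem:approx}, the infimum of $\cR[-\cE_\bA(f_0)]$ over these designs equals its minimum over $\cA$. This proves (i).

If $\kappa=\infty$, then \eqref{eq:X} gives $|\cR[X_\eta]|\le C(1+\eps_\eta^2)=o(\eps_\eta^2\ell)$. Hence $F_\eta/(\eps_\eta^2\ell)$ $\Gamma$-converges to $P$, and (iii) follows from Theorem \ref{thm:gamma}.
\end{proof}

\begin{remark}
The proof of (i) also applies for $d=2$ whenever $\eps_\eta\to0$. In Example \ref{ex} with fixed $\sigma$, optimal designs therefore approach the deterministic ones as $\eta\to0$, in agreement with the computations of \cite{AKV}. The critical variance is $\sigma^2\asymp\eta^{-2}$ in the plane and $\sigma^2\asymp\eta^{-3}/\log(1/\eta)$ in space.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

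In energy maximization, small-scale uncertainty in the load acts as a regularizer. An arbitrarily small rough perturbation makes all optimal designs classical, and nearly white noise generates a logarithmic perimeter in the plane and the usual perimeter in space.

The results have two main limitations. First, the fields in Theorem \ref{thm:classical} have no Sobolev regularity beyond $H^{-1}$. The bound $\gamma<1/4$ comes from Lemma \ref{lem:approx}, and we do not know whether smoother fields, for instance of Mat\'ern type, have the same effect. Second, the sign of the objective matters: when the energy is minimized, the defect enters as a reward and our arguments do not apply. The regularity of the optimal sets in Theorems \ref{thm:classical} and \ref{thm:plane}, and the extension to elasticity, also remain open.

\end{document}
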